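# One Iteration of $(k,t)$-FWL Solves Graph Isomorphism at $t=n/11+o(n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(k,t)$-FWL test of Feng et al. stores colors of $k$-tuples only and gains expressive power by aggregating over $t$-tuples. They proved that it solves graph isomorphism on $n$ vertices once $t\ge n-k$, and a known bound on quantifier depth lowers this threshold to $(n+3)/2$. We prove that $t=n/11+o(n)$ suffices, for every $k\ge2$ and with a single iteration. For fixed $k$ this is asymptotically optimal within a factor of 9. Equivalently to the bound we prove, every $n$-vertex graph is identified in counting logic at quantifier depth $n/11+o(n)$. This also lowers the upper bound on the Weisfeiler-Lehman dimension from $0.15n+o(n)$ to $n/11+o(n)$. On the way we prove a second result: for every fixed $\ell$, one iteration of $(2,t)$-FWL with $t=o(n)$ distinguishes all $n$-vertex graphs that $\ell$-FWL distinguishes.

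## 1 Introduction

The expressive power of graph neural networks is usually measured against the Weisfeiler-Lehman (WL) hierarchy and its folklore variant (FWL) [2, 3]. Climbing this hierarchy is expensive, because $\ell$-FWL stores $n^\ell$ colors. Feng et al. [1] proposed $(k,t)$-FWL to separate expressive power from storage. They showed that it is at most as powerful as $(k+t)$-WL, and that increasing $t$ gives a strict hierarchy which reaches graph isomorphism at $t=n-k$.

At that value, a single message inspects the entire graph. This leaves a first question: **How small can $t$ be if $(k,t)$-FWL is to identify all graphs?** Their comparison with WL also goes in only one direction when $t>1$, which leaves a second question: **How small can $t$ be if $(k,t)$-FWL is to replace a fixed higher-order test?**

We answer the second question with a sublinear bound. Every run of $\ell$-FWL that distinguishes two graphs can be compressed into one iteration of $(2,o(n))$-FWL. This allows us to use $\ell$-FWL as a free subroutine for the first question, where we obtain $t=n/11+o(n)$. The table compares this with earlier bounds, omitting lower-order terms.

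| Source | Sufficient $t$ for $(2,t)$-FWL | Sufficient $\ell$ for $\ell$-FWL |
|---|---|---|
| Feng et al. [1] | $n$ | $n$ |
| Pikhurko, Veith, Verbitsky [6] | $n/2$ (via Lemma 3.1) | $n/2$ |
| Kiefer, Neuen [7] | | $n/4$ |
| Schneider, Schweitzer [8] | | $0.15n$ |
| **This paper** | $n/11$ | $n/11$ |

## 2 Preliminaries

**Notations.** Graphs are finite, simple and vertex-colored, and $G\simeq H$ denotes isomorphism. The isomorphism type $\mathrm{tp}_0(\mathbf v)$ of a tuple records the colors, equalities and adjacencies of its entries. We put
$$\mathrm{tp}_{i+1}(\mathbf v)=\{\!\!\{\mathrm{tp}_i(\mathbf v,w)\mid w\in V(G)\}\!\!\}.$$

**The $(k,t)$-FWL test.** For $k\ge2$, the test [1] starts from $\mathcal C^0=\mathrm{tp}_0$ on $k$-tuples and computes
$$\mathcal C^{l}(\mathbf v)=\mathrm{HASH}\Big(\mathcal C^{l-1}(\mathbf v),\ \{\!\!\{(\mathcal C^{l-1}(\mathbf u)\mid \mathbf u\in Q^F_{\mathbf w}(\mathbf v))\mid \mathbf w\in V(G)^t\}\!\!\}_t\Big).$$
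Here HASH is injective. The list $Q^F_{\mathbf w}(\mathbf v)$ contains, in a fixed order, all tuples obtained by replacing a subsequence of $\mathbf v$ with an equally long subsequence of $\mathbf w$. The symbol $\{\!\!\{\cdot\}\!\!\}_t$ denotes $t$ nested multisets, one for each coordinate of $\mathbf w$. Two graphs are distinguished if their color histograms differ. The test $\ell$-FWL is $(\ell,1)$-FWL, and $G\equiv_\ell H$ means that it never distinguishes $G$ and $H$.

**Bijective games.** In each round, Duplicator chooses a bijection $V(G)\to V(H)$, and Spoiler *pins* a vertex together with its image. Spoiler wins if no bijection exists or the pins do not form a partial isomorphism. Let $D(G,H)$ be the number of rounds he needs. We use the following standard facts [4, 5].

- Duplicator survives $i$ further rounds from $(\mathbf v,\mathbf v')$ exactly when $\mathrm{tp}_i(\mathbf v)=\mathrm{tp}_i(\mathbf v')$.
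- $D(G,H)$ is the least quantifier depth of a sentence with counting quantifiers that distinguishes $G$ and $H$.
- $G\equiv_\ell H$ exactly when Duplicator survives forever in the variant where Spoiler may release pins but holds at most $\ell+1$ at a time. For $\ell\ge2$, her winning positions preserve the stable 2-FWL colors.

## 3 Rethinking the aggregation length of $(k,t)$-FWL

### 3.1 One iteration as a game

The nested multisets in one iteration already simulate $t$ adaptive rounds of the game.

**Lemma 3.1.** *If $k\ge2$ and $D(G,H)\le t$, then one iteration of $(k,t)$-FWL distinguishes $G$ and $H$.*

*Proof.* Any two positions of $(\mathbf v,\mathbf w)$ occur together in a fixed entry of $Q^F_{\mathbf w}(\mathbf v)$. So the first message determines $\mathrm{tp}_0(\mathbf v,\mathbf w)$, as in [1, Lemma B.1]. Hence $\mathcal C^1(\mathbf v)$ determines $\mathrm{tp}_t(\mathbf v)$, which determines the type $\mathrm{tp}_t$ of the empty tuple. This type differs between $G$ and $H$. ∎

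### 3.2 Reaching every fixed level with sublinear $t$

The test $\ell$-FWL can need $\Omega(n^{\ell/2})$ iterations [11], so we cannot simulate it round by round. Nevertheless, the following holds.

**Theorem 3.2.** *Fix $\ell\ge2$ and $\varepsilon>0$, and let $n$ be large enough. If $G$ and $H$ have at most $n$ vertices and $G\not\equiv_\ell H$, then $D(G,H)\le\varepsilon n$. Hence one iteration of $(k,t)$-FWL distinguishes them for all $k\ge2$ and $t\ge\varepsilon n$.*

The proof, in Appendix B, first reduces to color classes of bounded size. There, $\ell$-FWL yields a contradiction derived from constraints that are cosets of permutation groups. A few pins shorten this derivation to linear length, and a few more reduce its depth to $o(n)$.

### 3.3 Solving graph isomorphism

Our main result is the following.

**Theorem 3.3.** *Fix $\varepsilon>0$, and let $n$ be large enough. Any two non-isomorphic graphs with at most $n$ vertices satisfy*
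$$D(G,H)\le(1/11+\varepsilon)\,n.$$
*Hence, for all $k\ge2$ and $t\ge(1/11+\varepsilon)n$, one iteration of $(k,t)$-FWL solves graph isomorphism on graphs with at most $n$ vertices.*

The proof is in Appendix C. Spoiler first pins vertices as long as each pin lowers a potential, initially at most $n$, by 11. When this stops, the color classes interact only through a sparse network. The remaining potential pays for cutting this network down to treewidth two, and Theorem 3.2 finishes the game.

**Corollary 3.4.** *Every $n$-vertex graph is identified by $\ell$-FWL with $\ell\le n/11+o(n)$. It is also determined by the numbers of homomorphisms into it from graphs of treedepth at most $n/11+o(n)$.*

The first statement holds because a game of $d$ rounds uses at most $d$ pins. The second follows from Grohe's theorem [9] that homomorphism counts from graphs of treedepth at most $d$ distinguish $G$ and $H$ exactly when $D(G,H)\le d$.

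Some graphs require $\ell\ge0.0105n-o(n)$ [8], and $(k,t)$-FWL is bounded by $(k+t)$-WL [1]. So for fixed $k$ the constant $1/11$ cannot be improved by a factor of 9.

## 4 Related works

**Expressiveness of $(k,t)$-FWL.** Zhou and Zhang [10] characterize a family of tests containing $(k,t)$-FWL by games and homomorphism counts. Our question is different: we ask how $t$ must grow with the size of the input.

**Identifying all graphs.** The bound $D(G,H)\le(n+3)/2$ of [6] holds even without counting. The dimension bounds of [7, 8] run refinement to stability at no charge, so they do not by themselves bound $D(G,H)$ or $t$. We adopt from these papers the plan of trading pins against a potential on color classes. The two deletion rules in Appendix C.1 are from [8]. Our first reduction is in the spirit of Zemlyachenko's degree reduction [12].

**Sparsification and separators.** Our use of sunflowers is inspired by Impagliazzo, Paturi and Zane [13], and the depth reduction is Valiant's [14]. The network game extends the branching analysis of Scott and Sorkin [15] to several kinds of moves. Its cubic case with unit costs is due to Gaspers and Sorkin [16] and Edwards [17]. We include a proof of that case in the form we need.

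## 5 Limitations, future works, and conclusions

**Limitations:** The results concern expressive power. Only $n^k$ colors are stored, but an iteration still processes $n^{k+t}$ messages. The lower-order terms decay slowly. We use all of $V(G)^t$ and the nested multisets, so the results do not cover restricted instances such as N$^2$-GNN.

**Future works:** We do not determine the best constant in Theorem 3.3 or the best rate in Theorem 3.2. Gaspers [24] has improved the bisection bound that we use, but other inequalities in Appendix C are tight at 11, so substituting his bound is not enough.

**Conclusions:** With colors on pairs and one iteration, a sublinear $t$ subsumes any fixed level of the WL hierarchy, and $t=n/11+o(n)$ identifies every graph.

# Appendix

## A Additional preliminaries

### A.1 Coherent configurations

We recall standard facts from [19]. The stable 2-FWL coloring partitions the vertices into *fibers* and the pairs into *basis relations*. Each basis relation is a biregular subset of some product $X\times Y$ of fibers, and its out-degree is its *valency*. Let $r(X,Y)$ be the number of basis relations in $X\times Y$. The basis relations inside one fiber form an *association scheme*.

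Let $U$ be a union of fibers. The adjacency matrices of the basis relations on $U$ span a semisimple complex algebra $\mathcal A$, which contains the coordinate projection $I_X$ of each fiber. If $G\equiv_2H$, matching equal colors gives an isomorphism $\phi$ onto the corresponding algebra of $H$.

The central primitive idempotents of $\mathcal A$ are orthogonal projections. One of them, the principal idempotent $P_0$, averages over each fiber. For any other $P$, the space $P\mathbb C^U$ is a sum of $f_P$ copies of a simple module. Let $m_P(X)$ be the rank of $I_X$ on this simple module. Then
$$|X|=1+\sum_{P\ne P_0}f_P\,m_P(X),\qquad r(X,Y)=1+\sum_{P\ne P_0}m_P(X)\,m_P(Y).\tag{1}$$
The *support* of $P$ is $\{X:m_P(X)>0\}$. We write $J$ for all-one matrices.

- **(F1)** Field automorphisms of $\mathbb C$, applied entrywise, permute the idempotents and preserve their supports.
- **(F2)** Let $r(X,Y)=2$, let $P\ne P_0$ be the shared idempotent, and let $M$ be the matrix of a basis relation of density $\alpha$ in $X\times Y$. Then $M=\alpha J+PM$, the columns of $PM$ span $P\mathbb C^X$, and $MM^{\top}-\alpha^2|Y|J$ is a multiple of $PI_X$.
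- **(F3)** The basis relations of valency one inside $X$ form a group acting semiregularly. If it has order $h$, each of its linear characters has an eigenspace of dimension $|X|/h$ in $\mathbb C^X$.

### A.2 Other known results

- **(F4)** In an association scheme of prime order, all nonprincipal central primitive idempotents are algebraically conjugate [20].
- **(F5)** Up to complementation, the strongly regular graphs on 6, 8, 9 or 10 vertices are the unions of cliques $qK_a$, the $3\times3$ rook's graph and the Petersen graph [21]. Their nonprincipal multiplicities are $(q(a-1),q-1)$, $(4,4)$ and $(5,4)$.
- **(F6)** A largest common independent set of two matroids on $X$ has size $\min_{S\subseteq X}(\mathrm{rk}_1S+\mathrm{rk}_2(X\setminus S))$ [22].
- **(F7)** Among more than $j!\,p^{j+1}$ sets of size $j$, repetitions allowed, there are $p$ whose pairwise intersections all equal one set $Z$ [23]. They form a *sunflower* with core $Z$, and their parts outside $Z$ are its *petals*.
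- **(F8)** For every $\delta>0$, each sufficiently large cubic graph on $m$ nodes has a bisection with at most $(1/6+\delta)m$ crossing edges [18].

## B Detailed proofs for sublinear aggregation

### B.1 Reduction to bounded color classes

**Lemma B.1.** *For every $\varepsilon>0$ there is $K$ with the following property. On $n$-vertex graphs $G,H$, Spoiler can place at most $\varepsilon n$ pins so that either he wins in $K$ more rounds, or there are graphs $G_1,H_1$ with at most $n$ vertices such that:*

1. *corresponding color classes of $G_1$ and $H_1$ have the same size, which is at most $K$;*
2. *he wins in $D(G_1,H_1)+K$ more rounds;*
3. *$G_1\simeq H_1$ implies $G\simeq H$, and $G_1\equiv_\ell H_1$ implies $G\equiv_\ell H$ for every $\ell\ge2$.*

*Proof.* Let $R=\lceil4/\varepsilon\rceil$. Spoiler places three batches of pins.

Partition $V(G)$ by isomorphism type over the current pins. For a vertex $v$ and a class $C$, take the smaller of $C\cap N(v)$ and $C\setminus N(v)$, or the former in a tie. Let $\Delta(v)$ be the union of these sets. While some $|\Delta(v)|\ge R^2$, pin $v$ and update the partition.

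For $a\le b$ we have $\sqrt a+\sqrt b-\sqrt{a+b}\ge\sqrt a/2$. So each pin raises $\sum_C\sqrt{|C|}$ by at least $\sqrt{|\Delta(v)|}/2\ge R/2$. The sum never exceeds $n$, so this batch has at most $2n/R$ pins. We now freeze the partition and the sets $\Delta(v)$.

Second, pin every vertex that lies in more than $R^3$ sets $\Delta(v)$. There are at most $n/R$ of these. On the unpinned vertices, define a graph $\Gamma$ by joining distinct $u,v$ when $u\in\Delta(v)$ or $v\in\Delta(u)$. Its degree is at most $R^2+R^3$. Call a component of $\Gamma$ small if it has at most $R$ vertices.

Third, in the other components, pin a maximal set of vertices with pairwise $\Gamma$-distances above $2R$. The balls of radius $R$ around them are disjoint, so there are at most $n/R$ such pins.

Let $\mathbf p$ list all pins, let $B$ be the union of the small components, and let $A=V(G)\setminus B$. Duplicator's answers $\mathbf p'$ define the same objects in $H$, since the definitions use only boundedly many nested counting quantifiers over the pins. For some $i=i(R)$, the color $\chi(v)=\mathrm{tp}_i(\mathbf p,v)$ determines:

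- whether $v\in B$;
- which side of each frozen class was put into $\Delta(v)$;
- which pins of the third batch are within $\Gamma$-distance $2R$ of $v$.

Consequently the $\chi$-classes in $A$ have size bounded in terms of $R$. Also, the adjacency of two vertices that do not lie in a common component of $\Gamma$ is determined by their $\chi$-colors, by the same rule in both graphs.

Take $K$ large in terms of $R$. If $\mathrm{tp}_K(\mathbf p)\ne\mathrm{tp}_K(\mathbf p')$, Spoiler wins in $K$ rounds. Otherwise, corresponding $\chi$-classes have equal sizes, and each $\chi$-colored graph is induced on equally many small components in $G$ and $H$. So the $\chi$-colored graphs induced on $B$ and its counterpart are isomorphic.

Let $G_1,H_1$ be the $\chi$-colored graphs induced on $A$ and its counterpart. A bijection that does not preserve $\chi$ loses within $i$ further rounds, which gives (2). An isomorphism or a Duplicator strategy on $A$ combines with the isomorphism on $B$, which gives (3). ∎

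### B.2 Shortening a refutation

**Lemma B.2.** *Fix $K$ and $\ell\ge2$. Suppose $G,H$ have at most $n$ vertices, and corresponding color classes have equal size at most $K$. If $G\not\equiv_\ell H$, then $D(G,H)=o(n)$.*

*Proof.* Let $X_1,\dots,X_m$ be the color classes of $G$, and let $\Omega_i$ be the set of bijections from $X_i$ to its counterpart. To *query* $i$ is to pin all of $X_i$. This takes at most $K$ rounds, and unless Duplicator loses, it produces an *answer* in $\Omega_i$.

A *line* consists of a *scope* $S\subseteq[m]$ with $|S|\le\ell+1$ and a set $T\subseteq\prod_{i\in S}\Omega_i$. The set must be empty or a coset $a\Lambda$ with $\Lambda\le\prod_{i\in S}\mathrm{Sym}(X_i)$. Such sets are closed under intersections and projections. The *arity* of the line is $|S|$. The *axiom* on $S$ is the set of isomorphisms between the subgraphs induced on the classes in $S$.

A *refutation of fan-in $b$* is a sequence of lines that ends with an empty line. Each line must follow from at most one axiom and at most $b$ earlier lines, called its premises. Here "follow" refers to all assignments in $\prod_i\Omega_i$ that extend the answers given so far. In a refutation, we give empty lines the empty scope.

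**Step 1: there is a refutation of fan-in 2.** Start with the axioms $T_S$. Repeatedly remove from some $T_S$ the elements that agree on $S\cap S'$ with no element of some $T_{S'}$.

Suppose this stabilizes with all sets nonempty. Then Duplicator wins with $\ell+1$ pins, as follows. She keeps an element of $T_S$ that agrees with the pins, where $S$ indexes the pinned classes. Before each move, she extends it to $T_{S\cup\{i\}}$ separately for each $i$, and plays the union of the resulting bijections. This contradicts $G\not\equiv_\ell H$.

**Step 2: linear length.** Fix $\delta>0$ and treat the arities $j=\ell+1,\dots,1$ in turn. For each $j$, we use at most $2\delta m$ queries to replace all but $O(m)$ lines of arity $j$ by lines of smaller arity. The fan-in grows from $b$ to at most $2b+1$.

For a line $a\Lambda$ and a subset $Z$ of its scope, the *$Z$-kernel* is the group of elements of $\Lambda$ that are trivial outside $Z$. If we fix the coordinates outside $Z$, what remains of the line is empty or is one coset of its $Z$-kernel.

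Let $L$ be a large constant, and scan the lines of arity $j$ in order. *Drop* a line if, for some nonempty subset $Z$ of its scope, there are $L$ earlier kept lines that have the same $Z$-kernel as it and whose scopes form a sunflower with core $Z$. Otherwise *keep* it.

Let $C=C(K,\ell)$ bound the number of possible $Z$-kernels for a given $Z$, and put $p=CL+1$. No index lies in more than $j!\,p^{j+1}$ kept lines. Otherwise (F7) gives a sunflower of $L+1$ kept lines with nonempty core and equal kernels, and the last of them would have been dropped. So $O(m)$ lines are kept.

For each pair of a core and a kernel that causes a drop, fix the sunflower that caused the first such drop. There are at most $2^jj!\,p^{j+1}m$ such pairs. Select each index independently with probability $\delta$. Then add one petal of each fixed sunflower that has no fully selected petal. The expected size of the resulting set is at most
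$$\delta m+j\,2^jj!\,p^{j+1}(1-\delta^j)^L\,m,$$
which is at most $2\delta m$ for large $L$. Spoiler queries such a set of size at most $2\delta m$.

Consider a dropped line $T$ with scope $S$ and core $Z$. Its fixed sunflower contains an earlier kept line $T'$ whose petal has been queried. Substituting the answers into $T'$ leaves a set $Q$ of assignments to $Z$, which is empty or is one coset of the common kernel. Define a line on $S\setminus Z$ by
$$T^*=\{y:\ (z,y)\in T\text{ for some }z\in Q\}.$$
Given $T'$ and the answers, the lines $T$ and $T^*$ are equivalent. Indeed, the assignment to $Z$ then lies in $Q$, and any two elements of $Q$ differ by an element of the $Z$-kernel of $T$.

Replace $T$ by $T^*$, and add $T'$ as a premise of this line and of every line that used $T$. Doing so for all dropped lines completes the treatment of arity $j$.

At the end, remove the true lines of arity zero and stop at the first empty line. We have made at most $2(\ell+1)\delta m$ queries. The refutation now has $N=O(m)$ lines and bounded fan-in.

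**Step 3: sublinear depth.** Number the lines in order with $\lambda=\lceil\log_2N\rceil$ bits. Label each arc from a premise to a line by the most significant bit in which their numbers differ. Delete the arcs that carry the $\lceil\log_2\lambda\rceil$ least frequent labels. These are $O(N\log\lambda/\lambda)$ arcs. After erasing those bits, the numbers still increase strictly along the remaining arcs. So every remaining path has $O(N/\lambda)$ lines.

Mark the last line and the premises of all deleted arcs, and query their scopes. Start from the earliest marked line that the answers violate. Query the scopes of its premises and of its axiom. One of these must be violated.

If the axiom is violated, Spoiler has won. Otherwise he moves to a violated premise and repeats. This premise is unmarked, so he follows a remaining path. He therefore wins after $o(n)$ queries in this step.

In total $D(G,H)\le2(\ell+1)K\delta n+o(n)$, and $\delta$ was arbitrary. ∎

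*Proof of Theorem 3.2.* We may assume that $G$ and $H$ have the same order. Apply Lemma B.1 with $\varepsilon/2$. Unless Spoiler wins in $K$ more rounds, we have $G_1\not\equiv_\ell H_1$. Lemma B.2 then gives $D(G,H)\le\varepsilon n/2+K+o(n)$. ∎

## C Detailed proofs for the isomorphism threshold

Most of this appendix proves the following proposition. Pinned vertices are regarded as having individual colors.

**Proposition C.1.** *Let $G\not\simeq H$ have $n$ vertices and color classes of size at most $K$, and let $\ell=36K$. With $n/11+o(n)$ pins, Spoiler can reach a position in which $\ell$-FWL distinguishes the pinned graphs.*

We describe a strategy with this many pins. We assume that the pinned graphs remain $\equiv_\ell$-equivalent throughout, and derive a contradiction. The *current colors* are their stable 2-FWL colors.

### C.1 The greedy phase

Spoiler maintains a union $U$ of fibers of $G$, with counterpart $U'$ in $H$, such that
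$$\text{no bijection }U\to U'\text{ preserves the current colors of all pairs.}\tag{2}$$
Initially $U=V(G)$. Further pins preserve (2), and so do the following two deletions.

*Delete a fiber $X$ if, for another fiber $Y\subseteq U$, some basis relation in $Y\times X$ has valency one.* This relation is a surjection $p:Y\to X$, with counterpart $p'$. The colors of $(y,z)$ and $(y,y')$ determine those of $(p(y),z)$ and $(p(y),p(y'))$. So a color-preserving bijection $\pi$ on $U\setminus X$ extends to $X$ by $p(y)\mapsto p'(\pi(y))$.

*Delete a fiber $X$ with $|X|\le3$.* If $r(X,Y)>1$ for another fiber $Y\subseteq U$, the first rule applies. Otherwise any color-preserving bijection on $X$ combines with any on $U\setminus X$. One on $X$ exists by $\equiv_\ell$-equivalence.

Define
$$\mu(s)=\begin{cases}0&s\le3,\\ s-1.8&s\ge4,\end{cases}\qquad c(s)=s-\mu(s).$$
The *potential* is the sum of $\mu(|X|)$ over the fibers in $U$. Splitting a fiber never raises it. Splitting a fiber of size at least 4 into parts of sizes $s_i$ lowers it by $\sum_ic(s_i)-1.8$.

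Spoiler applies the deletions whenever possible. Whenever $j\in\{1,2\}$ pins would lower the potential by at least $11j$, he places them. When neither step applies, we **freeze** $U$, its fibers, its basis relations and its algebra $\mathcal A$. From now on these words refer to the frozen objects.

Give each fiber the *budget* $b(X)=(|X|-1.8)/11$. So far at most $n/11-\sum_Xb(X)$ pins have been used. It remains to finish with $\sum_Xb(X)+o(n)$ pins.

For a fiber $X$, write $s=|X|$ and $r=r(X,X)$. Let $n_1,\dots,n_r$ be the valencies inside $X$, of which $h$ equal 1. Put
$$g(X)=\sum_ic(n_i)-1.8,\qquad \sigma(X)=\sum_{Y\ne X}\big(r(X,Y)-1\big).$$
A pin in $X$ splits every other fiber $Y$ into $r(X,Y)$ parts of size at least 2. Since $c\ge1.8$ on such sizes,
$$g(X)+1.8\,\sigma(X)<11,\qquad g(X)\ge h+1.8\,(r-h-1).\tag{3}$$

### C.2 Channels

A *channel* is a set $e$ of at least two fibers that is the support of a nonprincipal idempotent. Let $P_e$ and $f_e$ be the sums of $P$ and of $f_P$ over the nonprincipal idempotents with support $e$. The channel is *simple* if there is only one such $P$, and $m_P(X)=1$ for all $X\in e$. In that case $P_e$ is rational by (F1), and hence symmetric. By (1),
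$$\sigma(X)\ge\sum_{e\ni X}(|e|-1),\tag{4}$$
with equality only if all channels containing $X$ are simple.

After further pins, let $F\subseteq\mathbb C^U$ be the space of functions that depend only on the current vertex color. It is $\mathcal A$-invariant and contains the unit vector $\delta_v$ of each pinned $v\in U$. Call $e$ *cut* if $P_e\mathbb C^U\subseteq F$. There are two basic ways to cut a channel.

- The module $P_e\mathbb C^U$ has length $f_e$, so at most $f_e$ of the vectors $P_e\delta_v$ generate it. Thus $f_e$ pins suffice to cut $e$.
- For any $X\in e$, the subspace $P_e\mathbb C^X$ generates the module. So $e$ is cut once $P_e\mathbb C^X\subseteq F$. In particular, this holds when $X$ becomes *discrete*, meaning that its vertices have distinct current colors.

Call a fiber a *leaf*, a *wire* or a *branch* if it lies in at most one, exactly two, or at least three channels, respectively.

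**Lemma C.2.**

1. *Every channel has at most six fibers.*
2. *If $X$ is not a leaf, then $s$ is not prime and $\sigma(X)\le4$.*
3. *If $s\ge6$, $r\ge4$ and $(h,r)\ne(3,4)$, then $\sigma(X)\le3$.*
4. *If $(h,r)=(3,4)$, then $X$ lies in at most two channels, and at most one of them is simple.*
5. *If $s=4$, then $r(X,Y)\le2$ for all $Y\ne X$. When equality holds, a pin in $X$ splits $Y$ into halves.*

*Proof.* The second inequality in (3) gives $g\ge1$ always, $g\ge2$ when $r\ge3$, and $g\ge3.8$ under the hypotheses of item 3. Here we use that $r=h$ implies $h=s$. The first inequality then gives $\sigma\le5$, $\sigma\le4$ and $\sigma\le3$, respectively. With (4), this proves item 1 and the bounds in items 2 and 3. A fiber of prime size is a leaf by (F1) and (F4).

If $(h,r)=(3,4)$, the scheme on $X$ is commutative with three nonprincipal idempotents. A permutation of order three has a nonreal eigenvalue. So two of these idempotents are complex conjugates and have the same support.

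For item 5, each vertex of $Y$ splits $X$ into parts of size at least 2. If there are two parts, both relations have density $1/2$. ∎

A branch of size 4 is a *gadget*. By (1), it has exactly three channels, each with $f_e=1$, and $r=4$. So one pin makes it discrete. All other branches are called *large*.

**Lemma C.3.** *A large branch $X$ has $s\ge8$ and exactly three channels, all simple and of size two. Let their values of $f_e$ be $f_1\ge f_2\ge f_3$. Then $f_2$ pins cut the second and third channels. If $f_3\ge2$, then either at most $4b(X)$ pins cut two of the channels, or at most $2b(X)$ pins cut one.*

*Proof.* Lemma C.2 gives $s\ge6$ and $\sigma(X)\le3$. By (4), there are exactly three channels $\{X,Y_i\}$, and they are simple. Let $P_i$ be their idempotents restricted to $X$, with images $W_i$.

By (F2), the neighborhoods $A_i\subseteq X$ of vertices $y_i\in Y_i$ in basis relations satisfy $|A_i\cap A_j|=|A_i||A_j|/s$ for $i\ne j$, and $0<|A_i|<s$. Suppose $s\in\{6,10\}$. Then each $|A_i|$ misses one of the two prime factors of $s$, and two of them miss the same one. This is impossible, so $s\in\{8,9\}$ or $s\ge12$. With $\beta=4b(X)$, it follows that
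$$s/4\le\beta,\qquad s/3-1\le\lfloor(s-1)/3\rfloor\le\beta.\tag{5}$$

The columns of $P_i$ define a matroid of rank $f_i$ on $X$. The projection $P_i$ has constant diagonal $f_i/s$, so every $S\subseteq X$ has rank at least $|S|f_i/s$. By (F6), some basis of the third matroid is independent in the second. Extend it to a basis of the second and pin that basis. This cuts both channels with $f_2$ pins.

For the last claim, let $f_3\ge2$. We may assume $f_2>\beta$ and $f_3>\beta/2$. If the functions in $W_3$ separate all points of $X$, then cutting the third channel makes $X$ discrete. This costs $f_3\le\lfloor(s-1)/3\rfloor\le\beta$ pins. So assume that they do not.

*We show that $r=4$.* The group in (F3) acts on $W_2$ by a real linear character. If $h\ge4$, then $f_2\le s/4$. If $h=3$, the character is trivial, and $f_2\le s/3-1$. Both contradict (5), so $h\le2$. Now $r\ge5$ would give $g\ge5.6$, contradicting (3) with $\sigma=3$. Thus $r=4$, the algebra on $X$ is spanned by $J,P_1,P_2,P_3$, and
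$$\mathbb C^X=\mathbb C\mathbf 1\oplus W_1\oplus W_2\oplus W_3.$$

*We find a block structure.* Put $x$ and $y$ in the same *block* if all functions in $W_3$ agree on them. This means $(P_3)_{xy}=(P_3)_{xx}$, so the matrix $E$ of this equivalence lies in the algebra. Hence there are $q$ blocks of a common size $a\ge2$.

The image of $E$ is a sum of some of the four spaces above, and it contains $\mathbb C\mathbf 1\oplus W_3$. Since $1+f_2+f_3>1+\frac32\beta>s/2\ge q$, it equals $\mathbb C\mathbf 1\oplus W_3$. So $q=1+f_3\ge3$. From $s\ge1+3f_3>2q$ we get $a\ge3$. From $f_3>\beta/2>s/6-1$ we get $a\le5$.

Suppose that three basis relations, including the identity, lie inside the blocks. Each of them acts by one scalar on the image of $E$, so their span is the span of $E,P_1,P_2$. Each block then carries a scheme with rational idempotents of ranks $1,f_1/q,f_2/q$. By (F4), $a=4$. Thus $f_2=q=s/4$, a contradiction.

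So two basis relations lie outside the blocks. For the matrix $M$ of either one, $ME$ is a combination of $J$ and $E$ that vanishes inside the blocks. Hence $ME=\kappa(J-E)$, and the relation is $\kappa$-regular between any two blocks. Choose the relation with $\kappa\le a/2$.

- If $a=4$, the valencies are 1, 3 and two numbers that are at least 2. Then $g\ge5.8$, contradicting (3).
- If $a=3$, the relation is a perfect matching between any two blocks. Pin one vertex in each block except the last, so that two of the pins have different partners in the last block. All blocks are separated and the last is discrete. Hence $X$ is discrete, at cost $q-1\le\beta$.
- If $a=5$, then $q-1>\beta/2$ gives $q\ge8$. Pin four vertices of one block $B$. A 2-regular bipartite graph on $5+5$ vertices has at most one 4-cycle. So in each other block, at most one pair of vertices has equal neighborhoods in $B$. Pin one vertex in each other block, taken from that pair if it exists. Then $X$ is discrete, at cost $q+3\le(20q-7.2)/11=\beta$. ∎

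### C.3 Junctions

Set aside all leaves. From each family of wires with the same two channels, set aside all but one. The other fibers are *retained*.

A *junction* is a channel with at least three retained fibers, and their number is its *degree*. By Lemmas C.2 and C.3 and by (4), a junction has at most four fibers, and its retained fibers are wires or gadgets. A gadget lies in at most one junction, and that junction has size three. A retained wire is *double* if both its channels are junctions, in which case both have size three.

**Lemma C.4.** *Let $X$ be a wire with $6\le s\le10$ and channels $e,e'$, where $|e|+|e'|=6$ and $f_e,f_{e'}\ge2$. Then, up to order, $(s;f_e,f_{e'})$ is one of*
$$(6;3,2),\quad(8;4,3),\quad(9;6,2),\quad(9;4,4),\quad(10;5,4).$$
*If $X$ is double, then $s=9$ and three pins make $X$ discrete.*

*Proof.* We have $\sigma(X)=4$, and both channels are simple by (4). Lemma C.2 forces $r=3$. So $X$ carries a strongly regular graph with multiplicities $f_e,f_{e'}$, and (F5) gives the list.

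Let $X$ be double. The Petersen graph has $g=4$, contradicting (3). The rook's graph becomes discrete after pinning $(1,1),(1,2),(2,1)$. It remains to exclude $qK_2$ with $q\ge3$, and $3K_3$.

No other fiber lies in both $e$ and $e'$. Such a fiber would be retained and, since its $\sigma$ is at most 4, it would be a second wire with these channels. So $X$ has four distinct neighbors $Y$, each with $r(X,Y)=2$. Name the channels so that $P_e\mathbb C^X$ consists of the functions with sum zero on every clique. Pin $v$ and $v'$ in different cliques. We show that the potential drops by at least 22.

Let $Y\in e\setminus\{X\}$. By (F2), one basis relation has density $1/a$, and the neighborhoods of $v$ and $v'$ in it meet in $|Y|/a^2$ vertices. For $a=2$, the fiber $Y$ splits into four equal parts. These have size at least 2, because $Y$ is not a leaf and so $|Y|\ge f_e+2\ge5$. The drop in $Y$ is at least 5.4. For $a=3$, the parts have ratio $1:2:2:4$, and the drop is at least 4.6.

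Let $Y\in e'\setminus\{X\}$. In one basis relation, each vertex of $Y$ is adjacent to $\kappa$ whole cliques, where $1\le\kappa\le q/2$. The neighborhoods of $v$ and $v'$ have size $\nu=\kappa|Y|/q\ge2$. By double counting, they meet in $\lambda=\nu(\kappa-1)/(q-1)<\nu/2$ vertices. If $\lambda=0$, the parts have sizes $\nu,\nu,(q-2)\nu$. Otherwise there are four nonempty parts, two of which have size $\nu-\lambda\ge2$. In both cases the drop is at least 3.6.

The drop in $X$ itself is at least 4 for $qK_2$, and it is 7.2 for $3K_3$. The totals are at least
$$4+2(5.4)+2(3.6)=22\quad\text{and}\quad7.2+2(4.6)+2(3.6)>22.$$
So the greedy phase would not have ended. ∎

**Lemma C.5.**

1. *A gadget that lies in a junction shares a channel with a fiber of size at least 8.*
2. *Suppose a junction $e$ with $f_e\ge2$ contains a retained fiber $X$ of size 4. Then $|e|=3$ and $f_e=2$. Moreover, $e$ contains a retained wire of size at least 8 whose other channel has size two.*

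*Proof.* 1. By Lemma C.2(5), a pin in the gadget halves four other fibers. If they all had size 4 or 6, each of the five fibers would lose at least 2.2. The potential would then drop by at least 11.

2. Since $X$ has another channel, (1) gives $f_e=2$. Let $Y\in e\setminus\{X\}$. By Lemma C.2(5) and (F2), the neighborhood of each $y\in Y$ defines a balanced $\pm1$-vector in the plane $P_e\mathbb C^X$. These vectors span the plane and sum to zero.

The six balanced $\pm1$-vectors of length four form three orthogonal opposite pairs. So exactly four of them lie in the plane, and all four occur. For two vertices in fibers of $e\setminus\{X\}$, the color of the pair determines whether their vectors are equal, opposite or orthogonal.

Two fibers of size 4 in $e\setminus\{X\}$ would therefore be joined by a relation of valency one, which the deletion rules exclude. So some retained $Y\in e$ has size $4a$ with $a\ge2$. The set $Y\times Y$ is partitioned into unions of basis relations with valencies $1,a-1,a,2a$. Lemma C.2(3) gives $\sigma(Y)\le3$, and (4) gives the remaining claims. ∎

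### C.4 A game on networks

A *network* is a graph of maximum degree at most 4, in which every node of degree at least 3 has a *weight* and a *move*. There are three kinds of such nodes.

| Node | Weight | Move |
|---|---|---|
| light, degree 4 | $9/25$ | delete all its edges at cost 1 |
| light, degree 3 | $1/5$ | delete at least two specified edges at it, at cost 1 |
| heavy, degree 3 | $\omega\ge1/2$ | delete two specified edges at it at cost $\le4\omega$, or one at cost $\le2\omega$ |

A heavy node need only offer one of its two moves. At the start, and after every move, an adversary keeps one connected component.

**Lemma C.6.** *In a network of total weight $W$, the player can reach a graph of treewidth at most 2 at cost $W+o(W)+O(1)$.*

*Proof.* For bookkeeping, we repeatedly remove nodes of degree at most 1, suppress nodes of degree 2, and merge parallel edges. Each edge of the simplified graph represents a series-parallel piece. Every discarded piece has treewidth at most 2 and is attached at no more than one node. So it suffices to make the simplified graph empty.

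A node that keeps its degree keeps its move. A node whose degree falls from 4 to 3 is light of weight $1/5$. We apply the first available rule below, and each lowers the total weight by at least its cost.

1. Play a node of degree 4. The weight drops by at least $9/25+4\cdot4/25=1$.
2. Play a light node with a heavy neighbor. The weight drops by at least $3/5+1/2$.
3. Play a heavy node of least weight $\omega$. All its neighbors are heavy. Deleting two edges eliminates it and its three neighbors, a drop of at least $4\omega$. Deleting one edge eliminates both ends, a drop of at least $2\omega$.

We are left with a cubic graph on $m$ light nodes, and must finish at cost $m/5+o(m)+O(1)$. Fix $0<\delta\le1/30$ and take a bisection from (F8). For sides of sizes $a\ge b$ with $z$ crossing edges, put
$$\Psi=\tfrac35z+\tfrac15\max\{a,\ \tfrac{a+b}2+1\}.$$
Simplification increases neither $z$ nor the size of a side. While $z>0$, take an end $u$ of a crossing edge in the larger side.

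- If $u$ has at least two crossing edges, transfer it to the other side. This is free and lowers both $z$ and $\Psi$.
- Otherwise play $u$. Its side loses at least three nodes, the other side loses at least one, and $z$ decreases. The maximum in $\Psi$ drops by at least 2, so $\Psi$ drops by at least 1.

When $z=0$, the adversary keeps $m'\le m/2+(1/6+\delta)m\le0.7m$ nodes. Then $\Psi\ge m'/5$, while initially $\Psi\le m/5+\frac35\delta m+\frac15$. So this stage costs at most $(m-m')/5+\frac35\delta m+\frac15$. Repeating it costs at most $m/5+2\delta m+O(\log m)+O_\delta(1)$ in total, and $\delta$ was arbitrary. ∎

### C.5 Paying for the network

Form a graph whose nodes are the channels and the branches. Join each branch to its channels. For each retained wire, join its two channels by an edge.

We allow an edge to be deleted only when a channel at one of its ends has been cut, and the cost of a move is the number of pins used. Below, some junctions are split into two adjacent nodes, and some are merged with one adjacent gadget. The edge joining the two halves of a split junction is never deleted.

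**Lemma C.7.** *With these modifications, the graph becomes a network of total weight at most $\sum_Xb(X)$.*

*Proof.* The nodes of degree at least 3 are the branches and the junctions. We specify their weights and the fibers that pay for them.

**Branches** pay for themselves. A gadget is light. By Lemma C.3, a large branch is light if $f_2=1$, heavy of weight $1/2$ if $f_3=1<f_2$, and heavy of weight $b(X)\ge6.2/11$ if $f_3\ge2$.

**Junctions with $f_e=1$** are cut by one pin.

- In degree 4, each of the four wires pays $9/100$.
- In degree 3, each wire pays $1/15$. For each gadget in the junction, a fiber given by Lemma C.5(1) pays $4/75$. We record this payment at the channel that the fiber shares with the gadget.

A junction of degree 3 without gadgets thus receives $1/5$. One with gadgets receives at least $4/25$, and we merge it with one of them. The merged node has degree 4 and funds $9/25$. One pin in that gadget cuts its three channels, which allows all four edges to be deleted.

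**Junctions as in Lemma C.5(2)** are cut by two pins. They are heavy of weight $1/2$, paid by the wire provided by that lemma.

**All other junctions** have $f_e\ge2$, and their retained fibers are wires of size at least 6. Let $\tau_e\le f_e$ be the least integer at least 2 such that $\tau_e$ pins suffice to cut $e$. If the degree is 4, split the junction into two adjacent nodes with two wires each.

The weight of each resulting node is the minimum of $\tau_e/4$ and the numbers $f_{e'}/2$, where $e'$ ranges over the other channels of its wires. The node is heavy, and its move is to cut $e$ or the relevant $e'$. Its wires share the weight equally. So a wire pays at most
$$\min\{\tau_e/12,\ f_{e'}/6\}\ \text{ in degree 3},\qquad\min\{f_e/8,\ f_{e'}/4\}\ \text{ in degree 4}.\tag{6}$$

**Checking the budgets.** The budgets for sizes 4, 6 and 8 are $1/5$, $4.2/11>3/8$ and $6.2/11>1/2+4/75$.

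A gadget pays $1/5$. A large branch pays at most $1/5+12/75$, $1/2+4/75$ or $b(X)$ in its three cases.

Now consider a fiber that is not a branch. At one channel with $f_e=1$, it pays at most $9/100$ if $s<8$. If $s\ge8$, it pays at most $1/15+8/75<1/5$ there, and at most $4/75$ when that channel has size two.

- A fiber that was set aside pays only if $s\ge8$, and then less than $2/5$.
- A wire of size 4 pays at most $18/100$.
- A wire chosen in Lemma C.5(2) pays at most $1/2+4/75$.
- Any other wire that has a channel with $f_e=1$ pays, by (6), at most $9/100+1/4$ if $s=6$, and at most $1/5+1/4$ if $s\ge8$.

The remaining wires have $f_e,f_{e'}\ge2$ and $f_e+f_{e'}\le s-1$, and they pay only according to (6). Note that $(s-1)/12\le b(X)$ for $s\ge11$.

- A wire in exactly one junction, of degree 3, pays at most $(s-3)/12$.
- A wire in a junction of degree 4 is in no other junction. It pays at most $\min\{f_e/8,f_{e'}/4\}\le(s-1)/12$. For $s=6,8,9,10$, Lemma C.4 bounds its payment by $3/8,1/2,1/2,5/8$, respectively.
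- A double wire pays at most $(s-1)/12$. If $s\le10$, Lemma C.4 gives $s=9$ and a payment of at most $3/12+3/12$.

Every payment is within the budget. ∎

### C.6 Completing the proof

*Proof of Proposition C.1.* Call a bijection from a frozen fiber to its counterpart *admissible* if it preserves the current pair colors. Every fiber has one, by $\equiv_\ell$-equivalence. Let $\pi:U\to U'$ be a union of admissible bijections. Say that $\pi$ *satisfies* a channel $e$ if
$$\phi(M)_{\pi(u)\pi(v)}=M_{uv}\qquad\text{for all }M\in P_e\mathcal A\text{ and }u,v\in U.\tag{7}$$
Both matrices vanish outside the fibers of $e$ and their counterparts, so this condition involves only those fibers.

The identity in (7) holds automatically for $M\in P_0\mathcal A$, and for $M\in\mathcal A$ supported on one fiber. If $\pi$ satisfied every channel, it would therefore preserve all frozen basis relations. By (2), the set of all channels is unsatisfiable.

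A cut channel is always satisfied. Indeed, the rows and columns of any $M\in P_e\mathcal A$ then lie in $F$. So $M_{uv}$ depends only on the current colors of $u$ and $v$. The same current pair colors occur in $H$, so $\phi(M)$ is given by the same function of the vertex colors.

After the greedy phase, Spoiler plays the strategy of Lemma C.6 on the network of Lemma C.7. Two uncut channels that share a fiber always lie in the same component. Also, further pins only shrink the sets of admissible bijections. So at every step some component has an unsatisfiable set of uncut channels, and we let the adversary keep such a component. In total Spoiler uses $n/11+o(n)$ pins, and he ends with such a component of treewidth at most 2.

Take a tree decomposition of this component with at most three nodes per bag. Identify the two halves of each split junction, and separate each merged pair. Each bag now has at most six nodes. Remove the cut channels, and replace each uncut channel by its fibers.

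The nodes that contribute a given fiber form a connected set. So we obtain a tree decomposition with at most 36 fibers per bag, in which every uncut channel of the component lies within a bag.

Traverse this decomposition from the root, playing against Duplicator's winning strategy with $\ell+1>36K$ pins. At each bag, start from the position at its parent, keep the pins on the shared fibers, and pin all vertices of the new fibers. This defines one bijection for each fiber in the decomposition. On each bag their union preserves the current pair colors. These bijections are admissible and satisfy all uncut channels of the component, a contradiction. ∎

*Proof of Theorem 3.3.* We may assume that $G$ and $H$ have the same order. Apply Lemma B.1 with $\varepsilon/3$. Unless Spoiler wins in $K$ more rounds, we obtain $G_1\not\simeq H_1$ with color classes of size at most $K$.

By Proposition C.1, after $n/11+o(n)$ pins, the pinned versions of $G_1$ and $H_1$ are distinguished by $36K$-FWL. By Theorem 3.2, Spoiler then wins within $\varepsilon n/3$ further rounds. Hence
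$$D(G,H)\le n/11+2\varepsilon n/3+K+o(n)\le(1/11+\varepsilon)n$$
for large $n$. Lemma 3.1 gives the statement about $(k,t)$-FWL. ∎
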